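\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{A Short Proof of the Utility Bound for Network Control with Rateless Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rateless codes let a base station transmit without accurate channel state information (CSI), but short codes waste part of the channel. Sun, Koksal, Lee, and Shroff bounded this waste. Against codes of infinite block-size, their network control algorithm loses at most $B_1\varepsilon+B_2/L_{av}+B_3/V$ in utility, where $L_{av}$ is the target average block-size and $\varepsilon,V$ are algorithm parameters. We give a short proof of this probability-one bound, with a smaller $B_3$, in their model: i.i.d.\ fading, bounded concave mutual information and concave utilities with finite slopes, and empty initial queues. The key observation is that an encoder queue cannot decrease between acknowledgments. We measure performance by the lower limit of the total utility of the running average rates, which is what the original argument controls. This gives the printed inequality whenever the average rates converge. We also show that the printed inequality can fail when they do not, because it takes a separate lower limit for each receiver.
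\end{abstract}

\section{Introduction}

Opportunistic schedulers need channel state information (CSI), and a transmitter rarely has it exactly. Rateless codes \cite{Raptor,Erez} remove the need to choose a code-rate in advance: the receiver accumulates mutual information until it can decode, and then returns an acknowledgment (ACK). Information beyond the decoding threshold is lost. Long codes make this loss rare, but they are expensive to decode.

Sun, Koksal, Lee, and Shroff \cite{Sun} quantified this tradeoff for a downlink with i.i.d.\ fading. Their main result \cite[Theorem 2]{Sun} is that an algorithm with average block-size $L_{av}$ loses $O(1/L_{av})$ in utility, apart from two terms that its parameters make arbitrarily small. The order is easy to guess, since each code wastes at most one slot. A natural question is ``can this count of wasted slots be turned directly into a proof?'' We show that it can.

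There are two obstacles: 1) the scheduler maximizes queue-weighted mutual information, whereas the queues are served only at ACKs; and 2) the ACK times depend on the unobserved channel. Earlier work treats the gap between information and service in several ways. In \cite{Mehr}, the receivers report their mutual information in every slot. A multi-slot drift is used in \cite{Yang} for time-invariant links. In \cite{SunMulti}, the one-slot bound on the waste is combined with fluid limits to prove stability for fixed message sizes and finitely many channel states.

The only proof of the utility bound known to us is that of \cite{Sun}. It first controls the second moment of the block-sizes by large deviations. It then builds an auxiliary queue from the encoder and decoder states, and bounds its conditional drift separately on idle, ACK, and other slots. The drift is compared with that of a stationary randomized policy, whose existence is imported from \cite{NeelyBook}. Our contributions are as follows.

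\begin{itemize}
\item We prove the utility bound for the same algorithm and model, with a smaller constant (Theorem~\ref{thm:main}). The proof needs no large deviations, auxiliary queue, three-way drift estimate, or stationary policy. The main step is a sample-path inequality (Lemma~\ref{lem:frame}) that removes both obstacles at once. The only probabilistic tools are Fatou's lemma and the strong law for bounded martingale differences.

\item We correct one point in the statement. The proof in \cite{Sun} ends with a bound on the lower limit of the time-average utility, and this is the bound we prove. The printed theorem instead evaluates the utility at the componentwise lower limits of the average rates. That version follows when the averages converge, but it is false in general (Proposition~\ref{prop}).

\item For completeness, we prove that the average block-size equals $L_{av}$ with probability one for every receiver that is scheduled infinitely often, when ties go to the smallest power and index (Theorem~\ref{thm:block}). The utility bound does not use this result.
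\end{itemize}

Several ingredients are not ours. Lemmas~\ref{lem:ack} and~\ref{lem:bound} are elementary estimates from \cite{Sun}, reproved here in full. The quadratic drift calculation is standard \cite{NeelyBook}. Comparing the drift with a dual function follows Huang and Neely \cite{Huang}, and the use of the martingale strong law follows Neely \cite{NeelyAS}. What we add is Lemma~\ref{lem:frame}, together with the observation that a deterministic count of ACKs suffices.

\section{Problem Formulation}\label{sec:model}

We use the model of \cite{Sun}. One transmitter serves $S$ receivers in slots $t=0,1,\ldots$. Receiver $s$ has channel state $h_s[t]$, and the transmitter sees an estimate $\hat h_s[t]$. The pairs $(h_s[t],\hat h_s[t])$ are i.i.d.\ over time and independent across receivers.

Let $\F_t$ be the history before slot $t$. Using this history, the current estimates, and possibly independent randomness, a control scheme picks a receiver $c[t]$ and a power $P[t]\in[0,P_{peak}]$. An idle slot has $c[t]=0$. The average power constraint is
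\begin{equation}\label{eq:power}
\limsup_{T\to\infty}\frac1T\sum_{t<T}P[t]\le P_{av}.
\end{equation}

A packet has $K$ symbols, and in slot $t$ receiver $s$ obtains the mutual information
\[
\mu_s[t]=K\,I(h_s[t],P[t])\,1_{\{c[t]=s\}}.
\]
Here $I(h,\cdot)$ is concave and non-decreasing, $I(h,0)=0$, and $I\le I_{\max}$. We put $J=I_{\max}K$, so that $\sum_s\mu_s[t]\le J$. The expected information
\[
r_s(\hat h,p)=K\,E\{I(h_s,p)\mid\hat h_s=\hat h\}
\]
is assumed to have slope at most $CK$ at $p=0$. By concavity,
\begin{equation}\label{eq:slope}
r_s(\hat h,p)\le CKp.
\end{equation}
Given $\F_t$, the current estimates, and the decisions, the mean of $\mu_s[t]$ is $r_s(\hat h_s[t],P[t])1_{\{c[t]=s\}}$.

\subsection{Rateless Codes and Transceiver Queues}

The ACKs of receiver $s$ cut time into \emph{frames}. The first frame starts in slot $0$, and each later one starts just after an ACK of $s$. Frame $n$ carries a message of $M_s[n]$ bits. It ends, with an ACK, in the first slot in which $s$ is scheduled and the information collected during the frame is at least $M_s[n]$. Hence a finished frame $F$ satisfies
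\begin{equation}\label{eq:frame}
M_s[n]\le\sum_{t\in F}\mu_s[t]\le M_s[n]+J,
\end{equation}
and an unfinished frame has collected at most $M_s[n]$.

Let $d_s[t]=M_s[n]$ if frame $n$ ends in slot $t$, and let $d_s[t]=0$ if no frame of $s$ ends there. With $x_s[t]\in[0,D_s]$ admitted bits, the encoder queue obeys
\begin{equation}\label{eq:Q}
Q_s[t+1]=(Q_s[t]-d_s[t])^++x_s[t].
\end{equation}
From \eqref{eq:frame} and \eqref{eq:Q},
\begin{equation}\label{eq:flow}
\sum_{t<T}x_s[t]-Q_s[T]\le\sum_{t<T}d_s[t]\le\sum_{t<T}\mu_s[t].
\end{equation}
Bold letters denote vectors indexed by $s$.

\subsection{Decoding Complexity Control}

The block-size $L_s[n]$ is the number of slots of frame $n$ in which $s$ is scheduled. For a given $L_{av}\ge1$, the complexity constraint is
\begin{equation}\label{eq:block}
\lim_{N\to\infty}\frac1N\sum_{n=1}^NL_s[n]=L_{av}.
\end{equation}

\subsection{Utility Maximization Problem}

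Let $U(\bx)=\sum_sU_s(x_s)$. Each $U_s$ is concave, non-decreasing, and continuously differentiable, with $U_s(0)=0$ and $U_s'(0)=b_s<\infty$. Put $b=\max_sb_s$. The aim is to maximize the long-run utility of $\overline\bx(T)=\frac1T\sum_{t<T}\bx[t]$, subject to \eqref{eq:power}, \eqref{eq:block}, and $Q_s[T]/T\to0$.

The benchmark is the rate region $\Lambda_{out}$ of infinite block-size codes. It consists of the vectors $\bx\in\prod_s[0,D_s]$ for which some control scheme satisfies, with probability one (w.p.1), both \eqref{eq:power} and
\begin{equation}\label{eq:out}
x_s\le\liminf_{T\to\infty}\frac1T\sum_{t<T}\mu_s[t]\quad\text{for all }s.
\end{equation}
By \eqref{eq:flow}, it contains every rate vector achievable under the constraints above. Let $U^*=\sup_{\bx\in\Lambda_{out}}U(\bx)$.

\section{Cross-layer Network Control}

\subsection{Network Control Algorithm}

The algorithm of \cite{Sun} has parameters $V,\delta,\varepsilon>0$ and $M_{\max}=JL_{av}$. It keeps the virtual queues
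\begin{align}
Z[t+1]&=(Z[t]-P_{av})^++P[t],\label{eq:Z}\\
W_s[n+1]&=W_s[n]+L_s[n]-L_{av}.\label{eq:W}
\end{align}
Throughout, $Q_s[0]=Z[0]=0$. The initial values $W_s[1]\in\mathbb R$ and $M_s[1]\in[0,M_{\max}]$ are arbitrary constants.

\smallskip
\noindent\underline{\textbf{Network Control Algorithm (NCA):}}
\begin{itemize}
\item \textbf{Encoding control:} If $W_s[n]\ge0$, set $M_s[n+1]=(M_s[n]-\delta)^+$. Otherwise set $M_s[n+1]=\min\{M_s[n]+\delta,M_{\max}\}$.

\item \textbf{Power allocation and scheduling:} Give receiver $s$ the weight
\[
w_s[t]=\max_{0\le p\le P_{peak}}\big[Q_s[t]\,r_s(\hat h_s[t],p)-Z[t]p\big]\ge0.
\]
Select a receiver of largest weight and a power that attains its weight. If this power is at least $\varepsilon$, use it to serve that receiver. Otherwise set $c[t]=P[t]=0$.

\item \textbf{Rate control:} Choose $x_s[t]\in[0,D_s]$ to maximize $VU_s(x)-x^2-2Q_s[t]x$.
\end{itemize}
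Ties may be broken by any rule unless we say otherwise.

\subsection{Performance Analysis}

\emph{Step One} counts the ACKs. \emph{Step Two} charges one slot of information to each ACK and deduces the utility bound. All statements concern Algorithm NCA in the model of Section~\ref{sec:model}.

\subsubsection{Step One}
Let $N(T)$ be the total number of ACKs before slot $T$, and let $\kappa=\lceil M_{\max}/\delta\rceil$.

\begin{lemma}\label{lem:ack}
On every sample path, $N(T)\le T/L_{av}+O(1)$.
\end{lemma}

\begin{proof}
We show by induction that
\begin{equation}\label{eq:Wlow}
W_s[n]\ge\min\{W_s[1],0\}-(\kappa+1)L_{av}.
\end{equation}
Suppose that $n>\kappa$ and $W_s[n-\kappa],\ldots,W_s[n-1]$ are all negative. Then $M_s[n]=JL_{av}$, so $L_s[n]\ge L_{av}$ and $W_s[n+1]\ge W_s[n]$. Otherwise, $W_s[n+1]$ comes at most $\kappa+1$ steps after the initial value or a non-negative value, and each step subtracts at most $L_{av}$. This proves \eqref{eq:Wlow}.

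By \eqref{eq:W} and \eqref{eq:Wlow}, a receiver that has sent $m$ ACKs has been scheduled at least $mL_{av}-O(1)$ times. Now sum over the receivers.
\end{proof}

Step Two needs nothing more about the block-sizes. The next result corresponds to \cite[Theorem 1]{Sun} and is included only to confirm feasibility. Note that the limit in \eqref{eq:block} is undefined for a receiver that is scheduled finitely often.

\begin{theorem}\label{thm:block}
Let ties go to the smallest power and the smallest receiver index. Then, w.p.1, every receiver that is scheduled infinitely often finishes infinitely many frames and satisfies \eqref{eq:block}.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

\subsubsection{Step Two}
We first bound the queues.

\begin{lemma}\label{lem:bound}
For all $s$ and $t$, we have $Q_s[t]\le bV/2$ and $Z[t]\le bVCK/2+P_{peak}$.
\end{lemma}

\begin{proof}
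The queue $Q_s$ can grow only if $x_s[t]>0$. The rate control objective then has a non-negative derivative at $x_s[t]$, so $2(Q_s[t]+x_s[t])\le VU_s'(x_s[t])\le bV$.

The queue $Z$ can grow only if $P[t]>0$. Since weights are non-negative, \eqref{eq:slope} then gives $Z[t]P[t]\le(bV/2)CKP[t]$, that is, $Z[t]\le bVCK/2$.
\end{proof}

Thus the encoder queues are stable. The power constraint \eqref{eq:power} also holds, since $\sum_{t<T}P[t]\le TP_{av}+Z[T]$.

The scheduler works with $\bQ\cdot\bmu$, while the drift of the queues involves $\bQ\cdot\bd$. The following lemma connects the two. Its point is that the bits of a frame depart in the slot in which the queue is largest.

\begin{lemma}\label{lem:frame}
On every sample path,
\[
2\sum_{t<T}\bQ[t]\cdot(\bmu[t]-\bd[t])\le bV\big(JN(T)+SM_{\max}\big).
\]
\end{lemma}

\begin{proof}
Let $F$ be a frame of receiver $s$ that ends in slot $\tau<T$. Nothing departs from $Q_s$ during $F$ before slot $\tau$, so $Q_s[t]\le Q_s[\tau]$ for $t\in F$. By \eqref{eq:frame} and Lemma~\ref{lem:bound},
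\begin{align*}
\sum_{t\in F}Q_s[t]\mu_s[t]&\le Q_s[\tau]\,(d_s[\tau]+J)\\
&\le\sum_{t\in F}Q_s[t]d_s[t]+\frac{bV}{2}J.
\end{align*}
There are $N(T)$ such frames. Each receiver also has at most one unfinished frame, which contributes at most $(bV/2)M_{\max}$.
\end{proof}

Next we compare the scheduler with the benchmark by weak duality.

\begin{lemma}\label{lem:dual}
Fix $\bx^*\in\Lambda_{out}$ and define
\[
\xi[t]=2\bQ[t]\cdot(\bx^*-\bmu[t])+2Z[t](P[t]-P_{av}).
\]
Then $E\{\xi[t]\mid\F_t\}\le bVCK\varepsilon$.
\end{lemma}

\begin{proof}
For constants $\bq\ge0$ and $z\ge0$, let
\[
H(\bq,z)=E\Big\{\max_{s,p}\big[q_sr_s(\hat h_s,p)-zp\big]\Big\}.
\]
Let $\bmu',P'$ belong to a scheme that achieves $\bx^*$. The bounded variables $\bq\cdot\bmu'[t]-zP'[t]$ have mean at most $H(\bq,z)$. By \eqref{eq:power} and \eqref{eq:out}, the lower limit of their time averages is at least $\bq\cdot\bx^*-zP_{av}$ w.p.1. Fatou's lemma gives
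\begin{equation}\label{eq:dual}
\bq\cdot\bx^*-zP_{av}\le H(\bq,z)\quad\text{for all }\bq,z\ge0.
\end{equation}

For $(\bq,z)=(\bQ[t],Z[t])$, NCA attains the maximum inside $H$ unless it idles. If it idles, that maximum is at most $bVCK\varepsilon/2$, by \eqref{eq:slope} and Lemma~\ref{lem:bound}. The current estimates are independent of $\F_t$, so
\begin{multline*}
E\{\bQ[t]\cdot\bmu[t]-Z[t]P[t]\mid\F_t\}\\
\ge H(\bQ[t],Z[t])-bVCK\varepsilon/2.
\end{multline*}
Combining this with \eqref{eq:dual} proves the lemma.
\end{proof}

We use the martingale strong law in the following form \cite[Corollary 2]{NeelyAS}. If the variables $\xi[t]$ are uniformly bounded, $\xi[t]$ is $\F_{t+1}$-measurable, and $E\{\xi[t]\mid\F_t\}\le\beta$ for all $t$, then $\limsup_T\frac1T\sum_{t<T}\xi[t]\le\beta$ w.p.1.

\begin{theorem}\label{thm:main}
Under Algorithm NCA with $Q_s[0]=Z[0]=0$ and any tie-breaking rule, w.p.1,
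\begin{align}
\liminf_{T\to\infty}U(\overline\bx(T))
&\ge\liminf_{T\to\infty}\frac1T\sum_{t<T}U(\bx[t])\nonumber\\
&\ge U^*-B_1\varepsilon-\frac{B_2}{L_{av}}-\frac{B_3'}{V},\label{eq:main}
\end{align}
where $B_1=bCK$, $B_2=bJ$, and
\[
B_3'=B_0+M_{\max}J,\qquad B_0=P_{peak}^2+P_{av}^2+\sum_sD_s^2.
\]
\end{theorem}

\begin{proof}
The first inequality holds by concavity. For the second, fix $\bx^*\in\Lambda_{out}$ and let $\Psi[t]=\|\bQ[t]\|^2+Z[t]^2$. Squaring \eqref{eq:Q} and \eqref{eq:Z} gives
\begin{align*}
\Psi[t+1]-\Psi[t]\le{}&\|\bd[t]\|^2+\|\bx[t]\|^2+P_{av}^2+P_{peak}^2\\
&+2\bQ[t]\cdot(\bx[t]-\bd[t])\\
&+2Z[t](P[t]-P_{av}).
\end{align*}
The rate control rule gives
\begin{multline*}
V\big(U(\bx^*)-U(\bx[t])\big)\\
\le\|\bx^*\|^2-\|\bx[t]\|^2+2\bQ[t]\cdot(\bx^*-\bx[t]).
\end{multline*}
Add the two inequalities and sum over $t<T$. Since $\Psi[0]=0\le\Psi[T]$,
\begin{multline*}
V\sum_{t<T}\big(U(\bx^*)-U(\bx[t])\big)\le B_0T+\sum_{t<T}\|\bd[t]\|^2\\
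+2\sum_{t<T}\bQ[t]\cdot(\bmu[t]-\bd[t])+\sum_{t<T}\xi[t].
\end{multline*}
The first sum on the right is at most $M_{\max}JT$, by $d_s[t]\le M_{\max}$ and \eqref{eq:flow}. The next term is at most $VB_2T/L_{av}+O(1)$, by Lemmas~\ref{lem:ack} and~\ref{lem:frame}. The last sum is at most $VB_1\varepsilon T+o(T)$ w.p.1, by Lemmas~\ref{lem:bound} and~\ref{lem:dual} and the strong law.

Divide by $VT$ and let $T\to\infty$. Finally, let $\bx^*$ run through a sequence whose utilities tend to $U^*$.
\end{proof}

The constants $B_1$ and $B_2$ are those of \cite{Sun}. The third constant there is the larger number $B_3=B_3'+M_{\max}J+J^2$.

By \eqref{eq:main}, w.p.1 every limit point $\overline\bx$ of the average rates satisfies
\begin{equation}\label{eq:printed}
\sum_sU_s(\overline x_s)\ge U^*-B_1\varepsilon-\frac{B_2}{L_{av}}-\frac{B_3}{V}.
\end{equation}
This is the inequality printed in \cite[Theorem 2]{Sun}. There, however, $\overline x_s$ is defined as $\liminf_T\overline x_s(T)$ for each $s$ separately. The two readings agree when the averages converge. Otherwise the lower limits may be approached at different times, and the componentwise reading can fail.

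\begin{proposition}\label{prop}
There is a two-receiver instance with constant channels, and with ties broken as in Theorem~\ref{thm:block}, in which \eqref{eq:printed} fails for $\overline x_s=\liminf_T\overline x_s(T)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

\section{Conclusion}

In the model of \cite{Sun}, the utility bound follows from the ordinary quadratic drift of the transmitter's own queues. An encoder queue is largest at the end of a frame, so postponing its service until the ACK cannot reduce the queue-weighted service. The remaining loss is at most one slot of information per ACK, and the encoding rule keeps the long-run frequency of ACKs at or below $1/L_{av}$ on every sample path.

\appendices

\section{Proof of Theorem~\ref{thm:block}}\label{app:block}

Fix $s$. The slots given to $s$ are selected using the channel estimates, so we first show that they carry a definite amount of information on average: for some constant $\eta\in(0,J]$,
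\begin{equation}\label{eq:eta}
E\{\mu_s[t]\mid\F_t\}\ge\eta\Pr\{c[t]=s\mid\F_t\}.
\end{equation}

If $Q_s[t]=0$, then $s$ is not scheduled. Otherwise let $y$ be the vector with coordinates $y_0=Z[t]/Q_s[t]$ and $y_u=w_u[t]/Q_s[t]$ for $u\ne s$. The pair $(h_s[t],\hat h_s[t])$ is independent of $(\F_t,y)$. The power given to $s$ is a function $p(\hat h_s[t],y)$, equal to $0$ when $s$ is not scheduled. Both the maximum and the smallest maximizer of $r_s(\hat h,p)-y_0p$ are non-increasing in $y_0$. Hence $p(\hat h,y)$ is non-increasing in every coordinate of $y$, and so is
\[
m(y)=E\{r_s(\hat h_s,p(\hat h_s,y))\}.
\]

Put $\alpha(y)=\Pr\{p(\hat h_s,y)>0\}$. When $s$ is scheduled, it has the largest weight and $0$ is not a maximizing power. Its expected information is then at least every $y_u$ and strictly greater than $\varepsilon y_0$. So $\alpha(y)>0$ implies $m(y)>0$ and
\[
\frac{m(y)}{\alpha(y)}\ge\max\big\{m(y),\ \min\{\varepsilon,1\}\|y\|_\infty\big\}.
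\]
Suppose that this ratio tends to $0$ along a sequence of vectors $y$. Then $y\to0$ and $m(y)\to0$. Some subsequence is non-increasing in every coordinate, and along it $m(y)$ is positive and non-decreasing. This contradiction proves \eqref{eq:eta}.

Define $\gamma>0$ by $e^{-\gamma}=1-\eta/(2J)$, and let
\[
X_t=\exp\big(\gamma1_{\{c[t]=s\}}-\mu_s[t]/J\big).
\]
Since $e^{-v}\le1-v/2$ on $[0,1]$, \eqref{eq:eta} gives $E\{X_t\mid\F_t\}\le1$. Whether slot $t$ lies in frame $n$ is determined by $\F_t$. Thus the product of $X_t$ over the slots $t<T$ of frame $n$ has mean at most $1$. By \eqref{eq:frame} and monotone convergence,
\[
E\{e^{\gamma L_s[n]}\}\le e^{L_{av}+1}.
\]
Here $L_s[n]$ counts all scheduled slots of a frame that never ends, and is $0$ for a frame that never starts. Therefore, w.p.1, all $L_s[n]$ are finite, and $L_s[n]=O(\log n)$ by Markov's inequality and the Borel--Cantelli lemma. In particular, a receiver that is scheduled infinitely often finishes infinitely many frames.

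We conclude as in \cite{Sun}. If $n>\kappa$ and $W_s[n-\kappa],\ldots,W_s[n-1]$ are all non-negative, then $M_s[n]=0$, $L_s[n]=1$, and $W_s[n+1]\le W_s[n]$. The induction of Lemma~\ref{lem:ack}, with the signs reversed, gives
\[
W_s[n+1]\le(W_s[1])^++(\kappa+1)\max_{j\le n}L_s[j].
\]
With \eqref{eq:Wlow}, this shows that $W_s[n]/n\to0$, which is \eqref{eq:block}.

\section{Proof of Proposition~\ref{prop}}\label{app:example}

We build two nearly equal channels that NCA favors in turn, for longer and longer periods. Take $S=2$, $K=C=1$, $U_s(x)=x$, $P_{av}=1$, $P_{peak}=I_{\max}=2$, and $L_{av}=100$, so that $M_{\max}=200$. Take $D_s=400$, $\delta=1$, $M_s[1]=W_s[1]=0$, $\varepsilon=0.01$, and $V=2q$ with $q=10^8$. The channels are constant and known, with
\[
I(h_1,p)=f(p)=\ln(1+p),\qquad I(h_2,p)=f(p)+g(p),
\]
where $g$ is chosen below. Serving receiver~1 at unit power shows that $U^*\ge\ln2$. The right side of \eqref{eq:printed} therefore exceeds $0.6$.

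\subsection{The Second Channel}

Define $z_2=2$ and, for $t\ge2$,
\[
p_t=\min\{2,\,q/z_t-1\},\qquad z_{t+1}=z_t-1+p_t.
\]
Then $z_t=t$ and $p_t=2$ until $z_t$ exceeds $q/3$. From then on,
\[
q/2-z_{t+1}=(1-2/z_t)(q/2-z_t),
\]
so $z_t$ increases strictly to $q/2$ and $p_t$ decreases strictly to $1$.

Let $\mathcal T$ be the set of $t$ such that $p_t<2$ and $k!\le t<(k+1)!$ for an even $k$. For each $t\in\mathcal T$, choose a smooth non-negative bump with a positive maximum at $p_t$, supported in a closed subinterval of $(1,2)$ that contains no other $p_u$. Scale the bumps so that their $C^2$ norms sum to less than $1/(2q)$, and let $g$ be their sum.

Then $0\le g\le f/q$, and $f+g$ is increasing and strictly concave, so the assumptions of Section~\ref{sec:model} hold. Moreover, $g'(p_t)=0$ for every $t$, and $g(p_t)>0$ exactly when $t\in\mathcal T$.

\subsection{The Run of the Algorithm}

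Rate control gives $x_s[t]=\min\{400,q-Q_s[t]\}$. The queues $Q_s[t]$ are thus integers, and
\[
q-Q_s[t+1]\le(q-Q_s[t]-400)^++d_s[t].
\]
Put $t_0=q/200$. Since $d_s[t]\le200$, we have $Q_s[t]\ge200t$ for $t<t_0$, and $Q_s[t]\ge q-d_s[t-1]$ for $t\ge t_0$. Call a queue \emph{full} if it equals $q$. From $t_0$ on, at least one queue is full, and both are full unless the previous slot had an ACK.

We claim that $Z[t]=z_t$ and $P[t]=p_t$ for all $t\ge2$. Slot $0$ is idle. For $1\le t<t_0$ we have $Z[t]\le2t<Q_s[t]/3$, so $P[t]=2$, as required.

Now let $t\ge t_0$ and $Z[t]=z_t$. A full queue has maximizing power $p_t$, and its weight is at least $\max_p[qf(p)-z_tp]>0$. A queue that is not full has a strictly smaller weight, because $(q-1)(f+g)\le(q-1/q)f$. Hence $P[t]=p_t$, and the claim follows by induction. When both queues are full, receiver~2 wins exactly when $g(p_t)>0$, that is, when $t\in\mathcal T$.

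Consequently, for large $k$, one receiver is scheduled during $[k!,(k+1)!)$ only in slots that follow an ACK. It is receiver~1 for even $k$ and receiver~2 for odd $k$. For that receiver and $T=(k+1)!$, \eqref{eq:flow} gives
\[
T\,\overline x_s(T)\le q+2\big(k!+N(T)\big).
\]
By Lemma~\ref{lem:ack}, $\liminf_T\overline x_s(T)\le0.02$ for both receivers. The left side of \eqref{eq:printed} is therefore at most $0.04$.

\end{document}
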